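# Exact two-variable coarse-graining of neural-network training is isoparametric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the two-weight network $aw$ and its learning operator obey a closed pair of equations. We ask which other models can be followed exactly with two variables. We classify them among homogeneous polynomial models of any degree and size, and among all real-analytic models and losses trained with weight decay. Unless only two linear combinations of the parameters matter, the variables can be taken to be a weight norm and a Cartan–Münzner polynomial of degree $g\in\{1,2,3,4,6\}$. Training is then a planar gradient flow in a wedge of angle $\pi/g$. The same variables automatically remain exact for finite step sizes and for Langevin noise, although they need not come from a symmetry group. Only three families exist beyond 26 effective parameters. A network with three complex weights shows that this rigidity fails for three variables.

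---

A few order parameters sometimes predict the training of a model with arbitrarily many weights. Such variables are usually found by guessing a symmetry or by differentiating moments until the equations close. Can the search be reversed? If we know only that a small closed description exists, what must the model be?

Closed descriptions are known for teacher–student learning in a high-dimensional limit, for linear networks, and for quadratic models [1–4]. In general, the derivative of the tangent kernel starts a hierarchy of further kernels [5,6]. Recent work gives conditions under which a parameter flow induces an intrinsic flow on a chosen representation [7,8]. Wang, Li, Duan and Wang [9] formulate exact closure as constancy on fibers. They show that the output $u$ and the learning operator $K$ close for $u=aw$, and they note that this pair need not suffice for other models. They leave undetermined the models for which it does.

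The closest classification results are geometric. They concern isoparametric hypersurfaces [10,11], transnormal functions [12], and isoparametric maps and Laplacian algebras [13]. In particular, Tkachev [14] classified the homogeneous polynomials with $|\nabla h|^2=d^2|\theta|^{2d-2}$. In these works all inner products between the gradients of the retained variables are functions of those variables from the outset. Closure of training gives less, because it controls only inner products with the gradient of the output.

In this letter we answer three questions. (i) *Sufficiency*: for which homogeneous polynomial models does $(u,K)$ close? (ii) *Analytic models*: which losses admit two exact variables under weight decay? (iii) *Compression*: which macroscopic laws result, and which persist for large models? The answer to (i) extends Tkachev's classification to an arbitrary, unspecified closure relation.

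*Training law and isoparametric pairs.—* Let $\theta\in\mathbb R^P$, $P\ge2$, and let $u=h(\theta)$ be a scalar observation. We study

$$\dot\theta=-\ell'(u)\nabla h-\lambda\theta , \tag{1}$$

where $\lambda$ is the weight-decay rate. The observation may be a network output. It may also be the total loss on any dataset, in which case $\ell(u)=u$. A constant positive-definite mobility can be absorbed by a linear change of parameters. Write

$$Xf=\nabla h\cdot\nabla f,\qquad Ef=\theta\cdot\nabla f,\qquad K=Xh=|\nabla h|^2 .$$

For $\lambda=0$ we have $\dot u=-\ell'K$ and $\dot K=-\ell'XK$. Thus $(u,K)$ closes when

$$XK=G(h,K) \tag{2}$$

for some function $G$. Any closed state that determines $u$ also determines $K$ and $XK$ where $\ell'\ne0$. Hence every two-variable closure implies Eq. (2) on some open set.

A hypersurface of the unit sphere in $\mathbb R^n$, $n\ge3$, is *isoparametric* if its principal curvatures are constant. Münzner [11] proved the following (see also [15, Ch. 3]). If the hypersurface is connected and has $g$ distinct principal curvatures, then $g\in\{1,2,3,4,6\}$. It is an open part of a level set of a homogeneous polynomial $F$ of degree $g$, its *Cartan–Münzner polynomial*, which satisfies

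$$|\nabla F|^2=g^2r^{2g-2},\qquad \Delta F=\tfrac{g^2}{2}(m_--m_+)\,r^{g-2}. \tag{3}$$

Here $r$ is the norm, and the multiplicities $m_\pm\ge1$ of the curvatures obey $n-2=g(m_++m_-)/2$. All level sets of $F$ in the sphere are connected.

Let $x$ be the orthogonal projection of $\theta$ onto a subspace $V$ of dimension $n$, and put $r=|x|$. By an *isoparametric pair* we mean either

$$\varpi=(r^2,F(x))\quad(n\ge3)\qquad\text{or the planar pair}\qquad \varpi=(x_1,x_2)\quad(n=2).$$

*Closure of the output and the learning operator.—* Outputs of bias-free linear and monomial networks are homogeneous polynomials in the weights. With fixed gates, so are outputs of bias-free ReLU networks of any depth and of the two-layer network of [9].

**Theorem 1 (Sufficiency of $(u,K)$).** *Let $h$ be a real homogeneous polynomial of degree $d\ge1$. The following are equivalent:*

*(i) Eq. (2) holds on some nonempty open set for some smooth $G$;*

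*(ii) $h$, $K$ and $XK$ are algebraically dependent;*

*(iii) $h$ is a polynomial in an isoparametric pair.*

*Moreover, $h$ and $K$ are algebraically dependent if and only if $h=c(e\cdot\theta)^d$ for a vector $e$, or $d$ is even and $h=c|x|^d$ for an orthogonal projection $x$.*

The proof is in the Appendix. Its main point is that the norm of the weights on which $h$ depends is locally a function of $(u,K)$, although no norm appears in Eq. (2). The example $aw$ of [9] is planar. Its wide version $u=\sum_{i=1}^m a_iw_i$, $m\ge2$, has $g=2$, $F=2u$ and $K=r^2$.

The relation among $h$, $K$ and $XK$ does not by itself fix the model. The binary quartics

$$\xi^3\eta\qquad\text{and}\qquad \tfrac{3\sqrt3}{8}\,\xi\eta(\xi^2+\eta^2) \tag{4}$$

satisfy the same relation but are not isometric. The proof has to exclude a larger model that joins two such planes.

*Analytic models with weight decay.—* Weight decay separates the Taylor components of a model. This removes both the polynomial and the homogeneity assumption.

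**Theorem 2 (Two-variable closure).** *Let $h$ be real analytic on an open ball $B$ centered at the origin, possibly $B=\mathbb R^P$. The following are equivalent:*

*(i) on some nonempty open subset of $B$ there is a smooth map $\Pi$ to $\mathbb R^2$ such that $h$, $X\Pi$ and $E\Pi$ are smooth functions of $\Pi$;*

*(ii) on all of $B$, $h$ is a function of an isoparametric pair.*

Condition (i) holds if a two-variable state determines a fixed loss and closes for two different decay rates. It also holds if such a state determines one output and closes under the squared loss for two different labels at one rate $\lambda\neq0$. In both cases, subtracting the two training fields isolates $X$ and $E$.

The theorem therefore covers tanh, GELU and SiLU networks of any architecture on any finite dataset, with an analytic loss. It also covers the squared loss of a ReLU network in a region of fixed gates, since that loss extends to a polynomial on $\mathbb R^P$.

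*Macroscopic laws and large models.—* For a nonplanar pair define

$$\zeta=re^{i\varphi},\qquad F=r^g\cos g\varphi,\qquad 0\le\varphi\le\pi/g .$$

A function $\mathcal L$ of the pair becomes a function $H(\zeta)$ on this wedge. We extend $H$ to the plane by reflections.

**Theorem 3 (Macroscopic laws).** *Let $\mathcal L$ be smooth on a centered ball and a function of a nonplanar isoparametric pair.*

*(a) Gradient flow with decay induces $\dot\zeta=-\nabla H-\lambda\zeta$. A gradient step of any size $\tau$ induces $\zeta\mapsto(1-\tau\lambda)\zeta-\tau\nabla H$, followed by reflection into the wedge.*

*(b) Inside the wedge, Langevin training at temperature $T$ induces planar Langevin dynamics with potential $H+\lambda r^2/2-TS$, where*

$$S=\log\!\big[r^{n-2}\sin^{m_+}(g\varphi/2)\cos^{m_-}(g\varphi/2)\big].$$

*(c) At every point, $\nabla^2\mathcal L$ has at most $g+2\le8$ distinct nonzero eigenvalues.*

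*(d) If $n>26$, then up to sign and an isometry $F$ is one of*

$$x_1,\qquad |x'|^2-|x''|^2,\qquad |x|^4-2\sum_{i=0}^k(x^{\mathsf T}A_ix)^2 , \tag{5}$$

*where $x=(x',x'')$ and the $A_i$ are symmetric matrices with $A_iA_j+A_jA_i=2\delta_{ij}$.*

This theorem is assembled from known isoparametric geometry. Theorems 1 and 2 make it a consequence of closure of the deterministic flow alone. Part (c) also shows why Theorem 2 needs weight decay. The signed distance to an analytic hypersurface through the origin has $K=1$ on a small ball, yet its Hessian can have arbitrarily many distinct eigenvalues.

The third family in Eq. (5) gives closures that no symmetry group explains. Take the outputs $\theta^{\mathsf T}A_i\theta$ with label $0$ and the output $|\theta|^2$ with label $1$. The squared loss is $\frac12(r^2-1)^2+\frac14(r^4-F)$. For $k=3$ and $P=16,24,32,\dots$, the regular fibers of $(r^2,F)$ are not orbits of any group of isometries [16].

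With three variables the rigidity fails. Let $u=\operatorname{Re}(w_1w_2w_3)$ with complex weights, and let $r=|\theta|$. Then $K=\sum_{i<j}|w_iw_j|^2$ and $X|w_i|^2=2u$, so

$$Xu=K,\qquad XK=4r^2u,\qquad Xr^2=6u .$$

The state $(u,K,r^2)$ closes for Eq. (1). However,

$$h(\theta+t\nabla h)=u+tK+t^2r^2u+t^3\big(2u^2-|w_1w_2w_3|^2\big).$$

The last term is not a function of the state, so finite steps do not close. The same three variables close for all of Hsiang's harmonic minimal cubics, which satisfy $XK=c\,r^2h$ [17]. A classification for three variables would have to include them.

*Conclusions.—* In the two settings considered, exact coarse-graining to two variables is equivalent to isoparametric geometry. This gives a complete list of the models and their laws, together with a Hessian test for ruling out such a closure. We have not settled inhomogeneous polynomial models without weight decay, and the results do not restrict approximate or infinite-width closures.

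## Appendix: Proofs of the three theorems

We first record two consequences of Münzner's theorem. A *normal plane* is spanned by a point of the isoparametric hypersurface and its unit normal in the sphere. Normal planes cover $V$. On each of them $F=\operatorname{Re}\zeta^g$ in a suitable isometric complex coordinate, and $\nabla F$ is tangent to the plane by Eq. (3).

**Lemma.** *If $f$ is smooth on a centered ball and $\nabla f\wedge\nabla\varpi_1\wedge\nabla\varpi_2=0$, then $f$ is a function of the pair $\varpi$. If $f$ is a polynomial, it is a polynomial in $\varpi$.*

*Proof.* The planar case is immediate. Otherwise $f$ is constant on each regular fiber, since these are connected. Taking limits along normal planes gives constancy on the singular fibers. The restriction of $f$ to a normal plane is therefore invariant under the dihedral group of $\operatorname{Re}\zeta^g$. The invariant polynomials of that group are generated by $|\zeta|^2$ and $\operatorname{Re}\zeta^g$, and the plane meets every fiber. ∎

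### Proof of Theorem 1

The Jacobian criterion gives (i)⇒(ii). For the converse, the implicit function theorem applies at a generic point if $h,K$ are independent. If they are dependent, then locally $K=b(h)$ and $XK=b'(h)b(h)$.

By Eq. (3) and Euler's identity, $\mathbb R[\varpi]$ is closed under $(f,f')\mapsto\nabla f\cdot\nabla f'$. This gives (iii)⇒(ii). The two models in the last assertion have $K^d\propto h^{2d-2}$.

Now assume (ii). Remove all constant directions $c$ with $\partial_ch=0$. Then $h$ lives on $V=\mathbb R^n$ and has no such direction. We write $\theta$ for a point of $V$ and $r=|\theta|$. The case $n=1$ is trivial, so let $n\ge2$, which forces $d\ge2$.

**Step 1: The map $\pi=(h,K)$ is proper over $\{u\ne0\}$.** We use a rescaling in the spirit of Zalcman's lemma [18].

Choose a nonzero relation $Q(h,K,XK)=0$ that is homogeneous for the weights $d,\,2d-2,\,3d-4$. Let $q(u,k)$ be its leading coefficient in the third variable. By weighted homogeneity, $q(u,\cdot)$ is a nonzero polynomial whenever $u\neq0$.

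Suppose that $\theta_\nu\to\infty$, $h(\theta_\nu)\to u\ne0$, and $K(\theta_\nu)$ is bounded. The linear map $\theta\mapsto\nabla^{d-1}h(\theta)$ is injective, because its kernel consists of constant directions. For $d=2$ this is already a contradiction. For $d\ge3$ it gives

$$L_\nu:=\max_{2\le j\le d}|\nabla^jh(\theta_\nu)|^{1/(j-1)}\to\infty .$$

The polynomials $L_\nu[h(\theta_\nu+y/L_\nu)-h(\theta_\nu)]$ have bounded coefficients. A subsequence converges to a real polynomial $h_\infty(y)$ of some degree $e\ge2$.

Its operator $K_\infty=|\nabla h_\infty|^2$ is nonconstant. Also $X_\infty K_\infty\not\equiv0$. Indeed, let $p$ be the leading form of $h_\infty$ and let the unit vector $\omega$ maximize $|p|$. The component of degree $3e-4$ of $X_\infty K_\infty$ takes the value $2e^3(e-1)p(\omega)^3\ne0$ at $\omega$.

At the points $\theta_\nu+y/L_\nu$ we have

$$h\to u,\qquad K\to K_\infty(y),\qquad XK/L_\nu\to X_\infty K_\infty(y).$$

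The relation $Q=0$ then gives $q(u,K_\infty(y))=0$ for generic $y$. This is impossible.

**Step 2: The case of dependent $h,K$.** Let $M$ be a component of a level set $h=u\ne0$. It is a smooth hypersurface by Euler's identity. The function $K$ is constant on $M$, so $M$ is compact by Step 1.

At a maximum or minimum of $r$ on $M$ the gradient is radial, so $K=d^2u^2/r^2$ there. The two extreme values of $r$ thus coincide, and $h=cr^d$. This proves the last assertion of the theorem, and (iii) in this case.

From now on $h,K$ are independent. Steps 3–7 prove

$$\nabla h\wedge\nabla K\wedge\nabla r^2=0. \tag{6}$$

**Step 3: Extremal points lie on invariant planes.** Define the scale-invariant functions

$$\kappa=K^d/h^{2d-2},\qquad \beta=h\,XK/K^2 .$$

The critical values of $\pi$ form a semialgebraic null set that is invariant under scaling. Those with $u\ne0$ therefore involve only finitely many values of $\kappa$. Let $\Omega$ be $\{u\neq0,\ k>0\}$ with these values of $\kappa$ removed.

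Over $\Omega$, the map $\pi$ is a proper submersion and hence locally a fiber bundle. Call the connected components of its fibers *leaves*. They are compact, and $XK$ is constant on each by (ii). So the flow of $X$ carries leaves onto leaves for as long as one of the trajectories stays over $\Omega$.

Since $Xr^2=2dh$, the flow changes $r^2$ by the same amount at all points of a leaf. A maximum or minimum point of $r^2$ on a leaf therefore remains one along its trajectory $\theta(t)$. Lagrange multipliers give

$$\theta\in\operatorname{span}(\nabla h,\nabla K)=\operatorname{span}(\dot\theta,\ddot\theta).$$

The vectors $\theta$ and $\nabla h$ are independent. Otherwise $\nabla K=2\nabla^2h\,\nabla h$ would also be radial by Euler's identity, contradicting regularity. Hence $\ddot\theta\in\operatorname{span}(\theta,\dot\theta)$, and the trajectory lies in a plane $\Sigma$ through the origin.

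Dilates of the trajectory fill an open sector of $\Sigma$. So $\nabla h$ is tangent to all of $\Sigma$, and $h,K,XK$ restrict to the corresponding quantities of the binary form $h|_\Sigma$. The map $\pi|_\Sigma$ is a local diffeomorphism at the extremal point, since $\Sigma$ is the normal space of the leaf there.

Call a real plane through the origin a *section* if $\nabla h$ is tangent to it and $h,K$ are independent on it. Each leaf thus gives two sections, through a minimum and a maximum of $r^2$.

The vectors $D\pi\,\theta$ and $D\pi\,\nabla h$ are independent at an extremal point. So the flow of $X$ and the dilations carry a leaf onto all nearby leaves. To prove Eq. (6) it suffices to find one leaf on which $r^2$ is constant.

**Step 4: Zeros of $h$ on a section.** On the complexification $\Sigma_{\mathbb C}$, the zeros of $h$ form finitely many lines. Such a line is *isotropic* if the quadratic form $r^2$ vanishes on it, and *ordinary* otherwise. Real lines are ordinary. Let $a$ be the multiplicity of the zero.

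At an ordinary zero, choose complex orthonormal coordinates with $h=c\,\xi^a\eta^{d-a}(1+O(t))$, where $t=\xi/\eta$. Independence of $h,K$ gives $a<d$. Since $K\sim a^2h^2/\xi^2$, as $t\to0$ we have

$$|\kappa|\asymp|t|^{-2(d-a)},\qquad \beta\to2-\frac2a . \tag{7}$$

At an isotropic zero, use coordinates with $r^2=z\tilde z$ and $h=c\,z^a\tilde z^{\,d-a}(1+O(t))$, where $t=z/\tilde z$. Since $h$ is real, $r^{2a}$ divides $h|_\Sigma$, and independence gives $a<d/2$. To leading order,

$$X=\frac{2h}{z\tilde z}\big[(d-a)z\partial_z+a\tilde z\partial_{\tilde z}\big],\qquad K=\frac{4a(d-a)h^2}{z\tilde z}.$$

Consequently

$$|\kappa|\asymp|t|^{-(d-2a)},\qquad \beta\to2-\frac2{a^*},\qquad a^*:=\frac{4a(d-a)}d . \tag{8}$$

In both cases $|h|\asymp|t|^a\|\theta\|^d$, where $\|\cdot\|$ is the Hermitian norm. The poles of $\kappa$ on the projective line are exactly the zeros of $h$.

Let $I\ne0$ be a homogeneous rational function of degree two on $\Sigma$ with $XI=0$. Let $s$ be its order along a zero of $h$. The leading term of $XI$ gives $as=0$ at an ordinary zero and $(d-a)s+a(2-s)=0$ at an isotropic one. Thus

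$$s=0\quad\text{(ordinary)},\qquad s=-\frac{2a}{d-2a}\quad\text{(isotropic)}. \tag{9}$$

**Step 5: Averaging the norm.** The field $\mathcal F=\mathbb C(h,K,XK)$ is stable under $E$. It is stable under $X$, as one sees by differentiating the minimal polynomial of $XK$ over $\mathbb C(h,K)$.

Restriction to a section $\Sigma$ is injective on $\mathbb C[h,K,XK]$, because this domain and its image both have dimension two. Hence $\mathbb C(\Sigma)$ is a finite extension of $\mathcal F$, compatibly with $X$ and $E$. Let $\rho_\Sigma\in\mathcal F$ be the trace of $r^2|_\Sigma$ divided by the degree of the extension. Traces commute with derivations, so

$$X\rho_\Sigma=2dh,\qquad E\rho_\Sigma=2\rho_\Sigma .$$

For two sections $\Sigma,\Sigma'$, possibly equal, the function $I=\rho_{\Sigma'}|_\Sigma-r^2$ is rational and homogeneous of degree two, with $XI=0$. We claim that if $I\ne0$, then one of the following holds.

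- **(A)** In real orthonormal coordinates, $h|_\Sigma=c\,\xi^a\eta^b$ with $a,b\ge1$, and $I=C(b\xi^2-a\eta^2)$.
- **(B)** $h|_\Sigma$ is divisible by $r^{2a}$ with $a\ge d/4$, and $h|_{\Sigma'}$ has an ordinary zero of multiplicity at least $3d/4$.

Suppose first that $I$ has a pole along a line $l\subset\Sigma_{\mathbb C}$. For generic $\theta$, the value $\rho_{\Sigma'}(\theta)$ is the mean of $r^2$ over the points of $\Sigma'_{\mathbb C}$ with the same $(h,K,XK)$. So there are points $\theta_\nu$ tending to a nonzero point of $l$, and points $\theta'_\nu\to\infty$ in $\Sigma'_{\mathbb C}$, with equal values of $(h,K,XK)$.

Pass to a subsequence along which the directions of $\theta'_\nu$ converge to a line $l'$. Since $h(\theta'_\nu)$ is bounded, $l'$ is a zero of $h$. Hence $\kappa\to\infty$, and $l$ is a zero as well. By Eq. (9), $l$ is isotropic. Its multiplicity satisfies $a\ge d/4$, because $s$ is a negative integer.

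The limits of $\beta$ at $l$ and $l'$ agree. If $l'$ were isotropic, it would also have multiplicity $a$, since $a^*$ increases on $(0,d/2)$. Equality of $\kappa$ would then give $|t_\nu|\asymp|t_\nu'|$, and equality of $h$ would give $\|\theta_\nu\|\asymp\|\theta'_\nu\|$, which is false. So $l'$ is ordinary, with multiplicity $a^*\ge3d/4$ by Eqs. (7) and (8). This is (B).

If $I$ has no pole, it is a quadratic form. Its real or imaginary part is a nonzero real first integral, which we diagonalize as $c_1\xi^2+c_2\eta^2$. Then $(c_1\xi\partial_\xi+c_2\eta\partial_\eta)h=0$, so $h|_\Sigma$ is a monomial. Both exponents are positive by independence. The quadratic first integrals of $\xi^a\eta^b$ are the multiples of $b\xi^2-a\eta^2$. This is (A).

**Step 6: Choosing a leaf that avoids (B).** Alternative (B) describes the pair in Eq. (4). If no section has a zero of multiplicity at least $3d/4$, then (B) cannot occur, and we choose any leaf.

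Otherwise, let a section have a zero of multiplicity $a\ge3d/4$. This zero is real, since its conjugate has the same multiplicity. Write it as $\xi=0$. The field $X/\xi^{a-1}$ is transverse to it away from the origin. So some trajectory in the section tends to a nonzero point of this line, in forward or backward time. Along it $\kappa\to\infty$ and $\beta\to2-2/a$, and its tail lies over $\Omega$.

Choose the leaf through a point of that tail. Its two extremal points move in their sections with the same values of $\kappa$ and $\beta$ as this trajectory. By Eq. (7), any limiting direction of either point is a real zero of multiplicity $a$. Thus $h$ has a real zero of multiplicity at least $3d/4$ on both sections. Its degree leaves no room for a factor $r^{2a'}$ with $a'\ge d/4$.

In either case we have a leaf whose extremal sections $\Sigma_1,\Sigma_2$ exclude (B) for all $\Sigma,\Sigma'\in\{\Sigma_1,\Sigma_2\}$.

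**Step 7: The norm is constant on this leaf.** Put $\rho_j=\rho_{\Sigma_j}$. We first show that $\rho_j|_{\Sigma_j}=r^2$. By Steps 5 and 6, only the case $h|_{\Sigma_j}=c\,\xi^a\eta^b$ needs an argument.

Set $p=a/\xi^2$, $q=b/\eta^2$ and $\mu_k=ap^k+bq^k$. Then

$$\mu_0=d,\qquad \mu_1=K/h^2,\qquad X\mu_k=-2k\,h\,\mu_{k+1},$$

so $\mu_0,\dots,\mu_3\in\mathcal F$. Consider the recurrence $\mu_{k+2}=(p+q)\mu_{k+1}-pq\,\mu_k$. Its cases $k=0,1$ determine $p+q$ and $pq$, since $\mu_0\mu_2-\mu_1^2=ab(p-q)^2\ne0$. Its case $k=-1$ then gives $r^2=\mu_{-1}\in\mathcal F$. So $r^2$ equals its normalized trace.

Next suppose that $I=\rho_1-\rho_2\ne0$. Then (A) holds on both sections, with constants $a_j,b_j\ge1$ and $I=C_j(b_j\xi^2-a_j\eta^2)$, $C_j\neq0$. The planar identity $r^2K-d^2h^2=(\xi h_\eta-\eta h_\xi)^2$ becomes an identity in $\mathcal F$:

$$\rho_jK-d^2h^2=\frac{d^2h^2I^2}{(C_ja_j\rho_j+I)(C_jb_j\rho_j-I)},\qquad j=1,2 .$$

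Subtract the two identities and divide by $I$. Evaluate the result at a nonzero real point of $\Sigma_2$ with $I=0$. There $\rho_1=\rho_2=r^2>0$, so the denominators are nonzero and we obtain $K=0$. But $h\ne0$ at that point, so $K>0$ by Euler's identity. Hence $\rho_1=\rho_2$.

Near the two extremal points, $(\pi|_{\Sigma_2})^{-1}\circ\pi|_{\Sigma_1}$ sends each point to a point of the same leaf. It therefore preserves $(h,K,XK)$. It preserves $r^2$ at generic points because $\rho_1=\rho_2$, and everywhere by continuity. The minimum and maximum of $r^2$ on our leaf agree, which proves Eq. (6).

**Step 8: The level sets are isoparametric.** If $n=2$, (iii) holds with a planar pair. For $n\ge3$ we adapt the focal-point argument for transnormal functions [12].

Let $f$ be the restriction of $h$ to the unit sphere, and let $\nabla_S$ be the spherical gradient. The function $f$ is nonconstant. By Eq. (6), $|\nabla_Sf|^2=K-d^2f^2$ is constant on the components of its regular level sets. Let $M$ be one such component, with unit normal $N$, and put $\gamma_\theta(s)=\theta\cos s+N(\theta)\sin s$.

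Near $M$, $f$ is a function $\psi$ of the signed distance to $M$. By analyticity in $s$,

$$f(\gamma_\theta(s))=\psi(s),\qquad \nabla_Sf(\gamma_\theta(s))=\psi'(s)\gamma_\theta'(s)$$

for all $s$ and all $\theta\in M$, where $\psi$ is a nonconstant trigonometric polynomial. If $\psi'(s)\ne0$, then

$$\theta=\gamma_\theta(s)\cos s-\nabla_Sf(\gamma_\theta(s))\,\frac{\sin s}{\psi'(s)} .$$

So $\theta\mapsto\gamma_\theta(s)$ is an immersion, and $\cot s$ is not a principal curvature at any point of $M$. The principal curvatures thus lie in a finite set. They are constant by continuity.

Münzner's theorem supplies a polynomial $F$ whose level sets near $M$ are the hypersurfaces parallel to $M$. Hence $\nabla h\wedge\nabla r^2\wedge\nabla F$ vanishes on an open cone, and therefore everywhere. The Lemma gives (iii). ∎

### Proof of Theorem 2

For (ii)⇒(i), take $\Pi=\varpi$ near a regular point and use Eq. (3) and Euler's identity.

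Assume (i). Let $\mathcal W$ be the smallest vector space that contains $h$ and is stable under $X$ and $E$. Its elements are smooth functions of $\Pi$ on an open set. So any three of them have linearly dependent gradients there, and on all of $B$ by analyticity.

Pass to Taylor series at the origin. Let $\widehat{\mathcal W}$ consist of the formal series that agree to arbitrarily high order with elements of $\mathcal W$. This space is still stable under $X$ and $E$, and the wedge of any three gradients still vanishes.

If a polynomial $q$ satisfies $q(j)=\delta_{jk}$ for $0\le j\le J$, where $J\ge k$, then $q(E)f$ agrees with the homogeneous component $f_k$ up to order $J$. Hence $\widehat{\mathcal W}$ contains the homogeneous components of all its elements.

Let $\mathcal A$ be the algebra of polynomials that are algebraic over the field generated by these components. By the Jacobian criterion it has transcendence degree at most two. It contains every Taylor component $h_d$. For homogeneous $f\in\widehat{\mathcal W}$, the polynomial $\nabla h_d\cdot\nabla f$ is a component of $Xf$. So the derivation $\nabla h_d\cdot\nabla$ preserves that field, and hence preserves $\mathcal A$.

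Call a homogeneous $p\in\mathcal A$ *generating* if $\nabla p\cdot\nabla$ preserves $\mathcal A$ and $p,|\nabla p|^2$ are independent. Such a $p$ satisfies Theorem 1(ii), so $p$ and $|\nabla p|^2$ are polynomials in a pair $\varpi$. Every $h_d$ is then algebraic over $\mathbb R(\varpi)$. Thus $\nabla h\wedge\nabla\varpi_1\wedge\nabla\varpi_2$ has zero Taylor series, and the Lemma gives (ii).

Suppose that no generating element exists. By the last assertion of Theorem 1, every nonzero $h_d$ with $d\ge1$ satisfies $h_d^2=c_d(\theta^{\mathsf T}R_d\theta)^d$ for an orthogonal projector $R_d$. Then $\theta^{\mathsf T}R_d\theta\in\mathcal A$. Since

$$\nabla h_d=d\,h_d\,\frac{R_d\theta}{\theta^{\mathsf T}R_d\theta},$$

the derivation $R_d\theta\cdot\nabla$ preserves $\mathcal A$.

If two projectors differ, label them so that the range of $R_{d'}$ is not contained in that of $R_d$. For small $t>0$, the matrix $R_d+tR_{d'}$ has an eigenvalue near one and a nonzero eigenvalue near zero. Its quadratic form is then generating, a contradiction. So all the projectors agree, and $h$ depends on at most one linear form or one squared norm. This also gives (ii). ∎

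### Proof of Theorem 3

(a) At regular points, $\nabla\mathcal L$ is a combination of $x$ and $\nabla F$. It is therefore tangent to the normal plane through $x$, and by continuity this holds along the whole plane. There it equals the planar gradient of $H$. Both the flow and a finite step keep $x$ in that plane.

(b) Consider the operators $\Delta$ and $\Delta_\zeta+\nabla S\cdot\nabla_\zeta$ on functions of $(r^2,F)$. They have the same second-order part by Eq. (3), and neither has a zeroth-order term. Both send $r^2$ to $2n$. The second sends $\operatorname{Re}\zeta^g$ to

$$r^{g-2}\Big[g(n-2)\cos g\varphi-\tfrac{g^2}2\big(m_+(1+\cos g\varphi)-m_-(1-\cos g\varphi)\big)\Big]=\Delta F .$$

So the operators agree. Substituting this into the generator $T\Delta-(\nabla\mathcal L+\lambda\theta)\cdot\nabla$ gives the claim.

(c) The Hessian vanishes on $V^\perp$. It preserves the normal plane, which contributes at most two eigenvalues. Along a regular fiber in $V$, we have $\nabla\mathcal L=c_1x+c_2N$ with constants $c_1,c_2$. On the tangent space of that fiber the Hessian is thus an affine function of the shape operator, which has $g$ distinct eigenvalues. The bound passes to singular points by continuity.

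(d) For $g=3$, Cartan's theorem gives $n\in\{5,8,14,26\}$ [10]. For $g=6$, Abresch's theorem gives $n\in\{8,14\}$ [19]. For $g=4$, every family is of the Clifford form in Eq. (5), except for two with multiplicities $(2,2)$ and $(4,5)$ [20]. These have $n=10$ and $n=20$. For $g=1$ and $g=2$, Eq. (3) directly gives the first two forms in Eq. (5). ∎
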